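# The Price of Locality in Real-Time Gaussian Process Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian process models that learn in real time typically predict with a local expert holding at most $m$ samples. Known comparisons with exact inference rely on well-spread or random inputs, often in a specially chosen order. We remove these requirements. In fixed dimension $d$ and for every input sequence, we bound the time-averaged log-ratio of local to exact predictive variance, which measures the expected excess log loss. The bound is $\mathcal O(L^2/m)$ for Matérn kernels and $\mathcal O(L^{2d+2}/m)$ for a class that includes the squared exponential kernel, where $L$ is logarithmic in $m$ and the signal-to-noise ratio. It is independent of the stream length and the domain size. It holds for the $m$ nearest earlier samples and for a tree of overlapping experts with logarithmic worst-case update time. In the worst case, no choice of $m$ samples improves on the order $1/m$, and nearest neighbors need the factor $L^2$ for Matérn smoothness above one. The average over time cannot be omitted in general. As an application, we bound the number of measurements in event-triggered learning.

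## 1. Introduction

Learning-based controllers must update and evaluate their models within a fixed time budget. Gaussian processes (GPs) are attractive models in this setting because their variance quantifies the prediction error, but the standard exact update takes time quadratic in the number of samples (Rasmussen & Williams, 2006). Real-time methods therefore condition on few samples near the test point (Nguyen-Tuong et al., 2009; Gramacy & Apley, 2015). The LoG-GP of Lederer et al. (2021) arranges such experts in a growing tree and achieves logarithmic update complexity.

The error bound of the LoG-GP is expressed through the variances of its experts. It does not say how much larger these are than the exact variance, although this gap determines the quality of the predictive distributions and the number of measurements an event-triggered controller requests. In the control simulation of Lederer et al. (2021), experts with 100 samples request 1741 measurements, and the exact GP requests 1310. It is natural to ask whether such a small gap persists on every stream.

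Existing theory does not settle this. The strongest guarantees for local conditioning concern noise-free, evenly spread inputs processed from coarse to fine (Schäfer et al., 2021). Others concern random inputs in the limit of infinite density (Allison et al., 2023). A physical system produces clusters, gaps and thin curves, in an order the learner cannot choose.

Our main result is that the average price of locality is of order $1/m$, up to logarithms, for every geometry and every arrival order. This is the price already paid when all samples are taken at one point and the expert only has to average noise. In particular, the exponent of $m$ does not deteriorate with the dimension or the roughness of the kernel. We know of no earlier bound of this order that is uniform over input sequences. For Matérn kernels of smoothness above one, we also determine the exact logarithmic factor for nearest neighbors in a range of small noise levels.

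Section 2 states the problem, and Section 3 presents the tree and the main theorems. Section 4 treats event-triggered learning, and Section 5 gives lower bounds. Related work and proofs are in the appendix.

## 2. Problem Set-up and Objective

Let $x_1,\dots,x_N\in\mathbb R^d$ be arbitrary inputs, with repetitions allowed. The model is $y_t=f(x_t)+\epsilon_t$, where $f\sim\mathcal{GP}(0,k)$, $k(x,x)=1$, and the noise terms $\epsilon_t\sim\mathcal N(0,\sigma_n^2)$ are independent of each other and of $f$. Unless stated otherwise, $\sigma_n>0$. We write $\Sigma=K+\sigma_n^2I$ for the covariance matrix of the targets and $[t]=\{1,\dots,t\}$.

An expert with index set $S\subseteq[t-1]$ has posterior mean $\mu_S(\cdot)$, posterior variance $\sigma_S^2(\cdot)$, and predictive variance
$$v_t(S)=\sigma_S^2(x_t)+\sigma_n^2=\min_{c}\operatorname{Var}\Big(y_t-\sum_{i\in S}c_iy_i\Big).\tag{1}$$
The exact GP attains $v_t=v_t([t-1])$. For a selection of experts $S_t\subseteq[t-1]$, define
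$$\mathcal R=\frac1{2N}\sum_{t=1}^N\log\frac{v_t(S_t)}{v_t}.\tag{2}$$
Every summand is nonnegative. For fixed inputs, an expert has expected log loss $\frac12\log(2\pi e\,v_t(S))$. Thus $\mathcal R$ is the expected excess, over exact inference, of the sequential log loss used for evaluation by Lederer et al. (2021). Equivalently, $N\mathcal R$ is the Kullback–Leibler divergence $\mathrm{KL}\big(p(y)\,\|\,\prod_tp(y_t\mid y_{S_t})\big)$ of the approximation of Vecchia (1988).

Our objective is to bound (2) uniformly over all inputs when $|S_t|\le m$. Since (2) does not involve the targets, such a bound also holds for inputs generated in closed loop. Only its interpretation as an expected loss uses fixed inputs.

**Assumption 2.1.** *There are a probability measure $\varpi$ on $(0,\infty)$ and $\gamma\in(0,1]$ such that*
$$k(x,x')=\int e^{-\|x-x'\|^2/(2a^2)}\,\varpi(\mathrm da),\qquad \int(a^\gamma+a^{-\gamma})\,\varpi(\mathrm da)<\infty .$$

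This covers the squared exponential kernel, for which $\varpi$ is a point mass, and the rational quadratic kernel, for which $a^{-2}$ is gamma distributed. It also covers the Matérn kernel of any smoothness $\nu>0$, for which $a^2$ is gamma distributed. The spectral density of the latter is proportional to $(1+\|\xi\|^2)^{-s}$ with $s=\nu+d/2$. Length scales are absorbed by rescaling the inputs, and distances are measured after this rescaling.

Throughout,
$$L=\log\big(8m(1+\sigma_n^{-2})\big).\tag{3}$$
The letters $c$ and $C$ denote positive constants that depend only on $d$, $k$ and $\gamma$.

## 3. Locally Growing Trees with Overlapping Experts

We analyze two selection rules. The *nearest neighbor rule* takes the $m$ earlier inputs closest to $x_t$, with ties broken arbitrarily, or all of them if $t\le m$. The *tree rule* of Section 3.1 avoids a new factorization at each prediction. Section 3.2 bounds the loss of both.

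### 3.1. Tree Construction and Complexity

Let $J=\lceil6L/\gamma\rceil$. The nodes are the half-open dyadic cubes $Q$ with side lengths $2^{-J},\dots,2^J$. The *window* $3Q$ is the union of $Q$ and its $3^d-1$ neighbors of equal size. A node is stored once its window receives a sample, and a node that is not stored has an empty expert. An expert is *full* when it holds $m$ samples.

**Algorithm 1** Tree of overlapping experts

```
UPDATE(x, y)
  for each node Q with x in 3Q
    if the expert of Q is not full, add (x, y) to it

PREDICT(x)
  if some node containing x has an expert that is not full
    evaluate the expert of the largest such node
  else
    evaluate the expert of the smallest node containing x
```

An update touches $3^d(2J+1)$ nodes. Each requires one dictionary lookup and at most one extension of a Cholesky factor. With balanced search trees, an update therefore takes $\mathcal O(L(m^2+\log N))$ arithmetic operations, and a prediction takes $\mathcal O(m^2+L\log N)$. Both bounds are deterministic and hold for every stream.

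Unlike in the LoG-GP, a sample is shared by several experts. Section 5 shows why this matters.

### 3.2. Excess Loss Bounds

For Matérn kernels, the dimension enters only through the constant.

**Theorem 3.1.** *Let $k$ be a Matérn kernel with $\nu>0$. For all $m,N\ge1$, all $\sigma_n>0$ and every input sequence in $\mathbb R^d$, both rules satisfy*
$$\mathcal R\le C\,\frac{L^2}{m}.$$
*If all pairwise input distances are at least $\delta>0$, the nearest neighbor rule also satisfies this bound with $\delta$ in place of $\sigma_n$ in (3), for every $\sigma_n\ge0$.*

For general kernels, the logarithmic factor is larger.

**Theorem 3.2.** *Let $k$ satisfy Assumption 2.1. For all $m,N\ge1$, all $\sigma_n>0$ and every input sequence in $\mathbb R^d$, both rules satisfy*
$$\mathcal R\le C\,\frac{L^{2d+2}}{m}.$$

Let $\bar{\mathcal R}$ denote the applicable bound, and let $\varepsilon\in(0,1]$. By Markov's inequality, all but a fraction $3\bar{\mathcal R}/\varepsilon$ of the time steps satisfy
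$$\sigma_{S_t}^2(x_t)-\sigma_{[t-1]}^2(x_t)\le\varepsilon v_t .$$
For fixed inputs, the left side equals $\mathbb E\big(\mu_{S_t}(x_t)-\mu_{[t-1]}(x_t)\big)^2$, so the means are close as well.

The proofs split the process on each window into a coarse and a fine part. The coarse part has few relevant degrees of freedom, which the expert pays to learn only once. For the fine part, distant samples may still help a single prediction. In the Matérn case, we show that this requires the exact prediction error to have a smooth component near the window. Successive prediction errors are orthogonal, and so the total benefit of distant samples is bounded by a constant per node.

**Remark 3.1.** *The constants in our proofs grow rapidly with $d$, so these are results for fixed dimension. We do not claim that the exponent $2d+2$ is optimal.*

## 4. Data-Efficient Event-Triggered Learning

Event-triggered controllers take a measurement only when the model variance at the current state exceeds a threshold (Umlauft & Hirche, 2019; Lederer et al., 2021). For $\mathbb X\subseteq\mathbb R^d$, let $N_{\rm ex}(\vartheta)$ be the supremum of the lengths of sequences in $\mathbb X$ with $\sigma^2_{[t-1]}(x_t)\ge\vartheta$ for all $t$. This is the worst-case number of events of the exact GP.

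**Theorem 4.1.** *Let $k$ satisfy Assumption 2.1 and use either rule. Suppose that the measured states $x_1,\dots,x_N\in\mathbb X$, generated by any mechanism, satisfy $\sigma_{S_t}^2(x_t)\ge\underline\sigma^2>0$. Pick $\varepsilon\in(0,1)$ and set*
$$\kappa=\frac{2\bar{\mathcal R}}{\varepsilon}\Big(1+\frac{\sigma_n^2}{\underline\sigma^2}\Big).$$
*Then at most $\kappa N$ events have $\sigma^2_{[t-1]}(x_t)<(1-\varepsilon)\underline\sigma^2$, and*
$$(1-\kappa)N\le N_{\rm ex}\big((1-\varepsilon)\underline\sigma^2\big).$$

The thresholds of Lederer et al. (2021) satisfy $\sigma_n^2/\underline\sigma^2\le2$ when $\sigma_n\le1$. For Matérn kernels, $m\ge CL^2/\varepsilon^2$ then gives $\kappa\le\varepsilon$, regardless of the size of $\mathbb X$. Almost every requested measurement would thus also be requested by an exact GP holding the same data and using a slightly smaller threshold. The theorem counts measurements and makes no claim about the tracking error.

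## 5. Lower Bounds

The next result shows that the rate $1/m$ is optimal, that Theorem 3.1 is sharp for nearest neighbors, and that fixed disjoint experts suffer from the dimension.

**Theorem 5.1.**

*(i) If all inputs coincide, every selection with $|S_t|\le m$ satisfies*
$$\liminf_{N\to\infty}\mathcal R\ge\tfrac12\log\big(1+1/(m+\sigma_n^2)\big).$$

*(ii) Let $k$ be Matérn with $\nu>1$, let $m\ge C$, and let $e^{-m}\le\sigma_n\le1/m$. On some input sequence, the nearest neighbor rule has $\mathcal R\ge cL^2/m$.*

*(iii) Let $k$ be Matérn, let $\sigma_n\le1$, and let the inputs enumerate $\{1,\dots,n\}^d$ with $n\ge2m^{1/d}$. Fix any partition of $[N]$ into blocks of size at most $m$, and let $S_t$ consist of the earlier indices in the block of $t$. Then $\mathcal R\ge c\,m^{-1/d}$.*

Part (iii) concerns a fixed partition. It does not analyze the splitting and blending heuristics of the LoG-GP itself.

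Finally, a guarantee at every time step is impossible, however the expert is chosen.

**Theorem 5.2.** *Let $d\ge2$ and let $k$ be Matérn with $\nu>1$. For all $N>m\ge1$, there are inputs and a noise level $\sigma_n>0$ such that*
$$v_N(S)\ge c\,\frac Nm\,v_N\qquad\text{for every }S\subseteq[N-1]\text{ with }|S|\le m .$$
*In contrast, for $\nu<1$ and any $d$, the single nearest earlier input always gives $v_t(S_t)\le Cv_t$.*

The example is a straight trajectory with a small oscillation. Every sample carries a little information about the transversal derivative, and a small expert cannot pool enough of it.

## 6. Conclusion

In fixed dimension and for the standard radial kernels, local experts of size $m$ lose only $1/m$ per sample against exact GP inference, up to logarithmic factors, on every data stream. A tree of overlapping experts attains this optimal rate with logarithmic worst-case complexity. It remains open whether a better selection rule can remove the logarithmic dependence on the noise level for Matérn kernels.

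## A. Related Work

### A.1. Local Conditioning and Screening

Conditioning on nearby earlier samples goes back to Vecchia (1988) and underlies nearest neighbor GPs (Datta et al., 2016). Its accuracy is sensitive to ordering and noise (Guinness, 2018; Katzfuss & Guinness, 2021), and it can improve when distant samples are included (Stein et al., 2004). Stein (2002, 2011) studies screening at a single point for asymptotic families of designs. For the squared exponential kernel, distant samples can remove all posterior variance (Vazquez & Bect, 2009; Karvonen & Oates, 2026).

The closest result is that of Schäfer et al. (2021). For Green's functions of elliptic operators and noise-free homogeneous inputs in maximin order, they obtain total divergence $\varepsilon$ with $\mathcal O(\log^d(N/\varepsilon))$ neighbors per point. This is faster than our rate in that setting, but Theorem 5.1(i) rules it out for general noisy streams. Allison et al. (2023) identify a $1/m$ noise term for random inputs of growing density.

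The finiteness principle of Fefferman (2005) reduces interpolation with bounded derivatives to subsets of bounded size. Related obstructions to locality in Sobolev spaces were found by Fefferman et al. (2014). Theorem 5.2 is an obstruction of this kind for posterior variances.

### A.2. Origin of the Techniques

Splitting a covariance into smooth and short-range parts is common in spatial statistics (Sang & Huang, 2012), although here it serves only the analysis. Bounding a log-determinant by a rank term and a trace term follows the analysis of information gain (Vakili et al., 2021). Lemma B.3 adapts the Caccioppoli argument of elliptic theory, and Lemma B.4 adapts the exponential conjugation of Combes & Thomas (1973). Our contribution is the amortization over time that makes these tools effective for arbitrary streams.

## B. Proofs

### B.1. Reduction to Single Nodes

Let $r_t$ be the distance from $x_t$ to its $m$-th nearest earlier input, with $r_t=\infty$ for $t\le m$. Let $\mathbb B_t(R)=\{i<t:\|x_i-x_t\|<R\}$. If $Q$ has side $\ell$ and $x\in Q$, then every point of $3Q$ is within distance $2\sqrt d\,\ell$ of $x$, and every point outside $3Q$ is at distance at least $\ell$.

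**Lemma B.1.** *Under either rule, each time $t$ can be assigned one of two types.*

*(a) $S_t$ contains $m$ inputs within distance $2\sqrt d\,2^{-J}$ of $x_t$.*

*(b) There is a node $Q_t\ni x_t$ such that $\mathbb W_t=\{i<t:x_i\in3Q_t\}$ satisfies $\mathbb W_t\subseteq S_t$ and $|\mathbb W_t|<m$.*

*For each side length $\ell<2^J$, at most $CN/m$ distinct nodes occur as some $Q_t$. Times of type (a) satisfy $\log(v_t(S_t)/v_t)\le C/m$.*

*Proof.* For nearest neighbors, type (a) applies if $r_t\le2\sqrt d\,2^{-J}$. Otherwise, take the largest node containing $x_t$ whose side satisfies $2\sqrt d\,\ell<r_t$. Then $\mathbb W_t\subseteq\mathbb B_t(r_t)\subseteq S_t$ and $|\mathbb B_t(r_t)|<m$.

For the tree, type (a) applies if all experts along the branch are full. Otherwise, take the node selected by Algorithm 1.

In both cases, $\ell<2^J$ implies $r_t\le4\sqrt d\,\ell$, by maximality of $\ell$ or because the parent is full. Hence at least $m$ inputs lie within distance $4\sqrt d\,\ell$ of $Q_t$. Each input is this close to at most $C$ nodes of side $\ell$, which gives the count.

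By Assumption 2.1 and $1-e^{-u^2/2}\le u^\gamma$, we have $\mathbb E(f(x)-f(x'))^2\le C\|x-x'\|^\gamma$. Moreover,
$$2^{-\gamma J}\le e^{-4L},\qquad e^{-L}\le\frac{\min\{1,\sigma_n^2\}}{8m}.\tag{4}$$
In type (a), predicting with the average of the $m$ nearby targets thus gives $v_t(S_t)\le\sigma_n^2(1+C/m)$. Since $v_t\ge\sigma_n^2$, the last claim follows. ∎

For a node $Q$ that occurs, let $\mathbb T_Q$ be the set of times of type (b) with $Q_t=Q$, and let
$$\mathbb W=\{i\le\max\mathbb T_Q:x_i\in3Q\}.$$
Then $\mathbb T_Q\subseteq\mathbb W$, $|\mathbb W|\le m$, and $\mathbb W_t=\mathbb W\cap[t-1]$ for $t\in\mathbb T_Q$.

Consider a splitting $k=k^{\rm f}+k^{\rm c}$ into a fine and a coarse covariance function. Let $\Sigma^{\rm f}=K^{\rm f}+\sigma_n^2I$ be invertible, and define $v_t^{\rm f}$ by (1) with $\Sigma^{\rm f}$ in place of $\Sigma$. Let $g$ be the vector of values of a process $\mathcal{GP}(0,k^{\rm c})$ at the inputs in $\mathbb W$. For a random vector $w$, put $T(w)=\mathbb E\,w^T(\Sigma^{\rm f}_{\mathbb W})^{-1}w$.

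**Lemma B.2.** *Suppose that $g-w$ takes values in a fixed subspace of dimension at most $r$. Then, for any sets $S_t'\subseteq[t-1]$,*
$$\sum_{t\in\mathbb T_Q}\log\frac{v_t(S_t)}{v_t(S_t')}\le r\log(1+T(g))+T(w)+\sum_{t\in\mathbb T_Q}\log\frac{v^{\rm f}_t(\mathbb W_t)}{v^{\rm f}_t(\mathbb W_t\cup S_t')}.\tag{5}$$

*Proof.* By (1), $v_t(S)\ge v_t^{\rm f}(S)$ for every $S$, and both sides decrease as $S$ grows. Therefore
$$\frac{v_t(S_t)}{v_t(S_t')}\le\frac{v_t(\mathbb W_t)}{v_t^{\rm f}(\mathbb W_t)}\cdot\frac{v^{\rm f}_t(\mathbb W_t)}{v^{\rm f}_t(\mathbb W_t\cup S_t')}.$$
Sum the logarithms of the first factors, and extend the sum to all $t\in\mathbb W$ with conditioning sets $\mathbb W\cap[t-1]$. The added terms are nonnegative. Since a determinant is the product of successive conditional variances, the extended sum equals
$$\log\frac{\det\Sigma_{\mathbb W}}{\det\Sigma^{\rm f}_{\mathbb W}}=\sum_j\log(1+\alpha_j),$$
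where $\alpha_1\ge\alpha_2\ge\cdots$ are the covariance eigenvalues of $(\Sigma^{\rm f}_{\mathbb W})^{-1/2}g$. Each is at most $T(g)$. The tail $\sum_{j>r}\alpha_j$ is the smallest mean squared distance of this vector from a subspace of dimension at most $r$, so it is at most $T(w)$. ∎

### B.2. Matérn Kernels

Write $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$. The following lemma bounds the total benefit of distant samples. It places no restriction on the number of inputs.

**Lemma B.3.** *Let $s>d/2$ and $k(x,x')=\int e^{\mathrm i\xi^T(x-x')}p(\xi)\,\mathrm d\xi$, where $p$ is smooth and even and*
$$p(\xi)\ge A^{-1}\langle\xi\rangle^{-2s},\qquad|\partial^\alpha p(\xi)|\le A\langle\xi\rangle^{-2s-|\alpha|}\quad(|\alpha|\le d).\tag{6}$$
*Let $\sigma_n\ge0$, with distinct inputs if $\sigma_n=0$. For every unit cube $Q$ and every $R\ge1$,*
$$\sum_{t:\,x_t\in Q}\Big(\frac{v_t(\mathbb B_t(R))}{v_t}-1\Big)\le CR^{-2d},$$
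*where $C$ depends only on $d$, $s$ and $A$.*

*Proof.* For $b\in\mathbb R^N$, define
$$\hat b(\xi)=\sum_ib_ie^{\mathrm i\xi^Tx_i},\qquad\|b\|_{-u}^2=\int\langle\xi\rangle^{-2u}|\hat b|^2,\qquad\|b\|_\Sigma^2=b^T\Sigma b=\int p|\hat b|^2+\sigma_n^2\|b\|^2 .$$
Up to normalization, $\|b\|_{-u}$ is the norm of $\sum_ib_i\delta_{x_i}$ in the Sobolev space $H^{-u}$. For a function $h$, let $hb$ be the vector with entries $h(x_i)b_i$. Multiplication by $h$ is bounded on $H^{-u}$, with norm controlled by the suprema of its derivatives up to order $\lceil u\rceil$. By (6), the same holds for $\|\cdot\|_\Sigma$ with $u=s$.

Let $\lambda_t$ be the coefficient vector of the standardized exact prediction error, so that
$$\lambda_t^Ty=\big(y_t-\mu_{[t-1]}(x_t)\big)/\sqrt{v_t}.$$
It is supported on $[t]$, has $t$-th entry $v_t^{-1/2}$, and satisfies
$$\|\lambda_t\|_\Sigma=1,\qquad b^T\Sigma\lambda_t=0\quad\text{for all $b$ supported on }[t-1].\tag{7}$$
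In Steps 1 and 2 we fix $t$, write $\lambda=\lambda_t$, and move the origin to $x_t$. This changes none of the norms.

*Step 1: a moment estimate.* Let $z$ be a coordinate function, and let $D$ be $-\mathrm i$ times the corresponding derivative in $\xi$, so that $\widehat{z^j\lambda}=D^j\hat\lambda$. Set
$$a_j=\|z^j\lambda\|_{-(s+d-j)},\qquad 0\le j\le d.$$
All derivatives of $\hat\lambda$ are bounded and $2s>d$. Hence these norms are finite, and the integrations by parts below have no boundary terms.

The vector $z^{2d}\lambda$ is supported on $[t-1]$. By (7) and $d$ integrations by parts,
$$0=\int D^d\hat\lambda\;\overline{D^d(p\hat\lambda)}+\sigma_n^2\|z^d\lambda\|^2 .$$
The Leibniz rule, (6) and the Cauchy–Schwarz inequality give $\|z^d\lambda\|_\Sigma^2\le Ca_d\sum_{j<d}a_j$. Since $a_d\le C\|z^d\lambda\|_\Sigma$, we obtain
$$\|z^d\lambda\|_\Sigma\le C\sum_{j<d}a_j .\tag{8}$$

For $0<j<d$, one integration by parts in the definition of $a_j^2$ yields
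$$a_j^2\le a_{j+1}a_{j-1}+Ca_ja_{j-1}.$$
Hence $a_j\le\varepsilon a_{j+1}+C_\varepsilon a_{j-1}$ for every $\varepsilon>0$. Induction on $j$, absorbing a small multiple of $a_j$ at each step, gives $a_j\le\varepsilon a_{j+1}+C_\varepsilon a_0$. Consequently $a_j\le\varepsilon a_d+C_\varepsilon a_0$ for all $j<d$. Inserting this into (8) with small $\varepsilon$ proves
$$\|z^d\lambda\|_\Sigma\le C\|\lambda\|_{-(s+d)}.\tag{9}$$

*Step 2: removing distant samples.* Fix a smooth function $\eta$ that vanishes for $\|x\|\le1/2$ and equals one for $\|x\|\ge1$. Let $\eta_R=\eta(\cdot/R)$. With the coordinate functions $z_1,\dots,z_d$, put $h_j=\eta z_j^d/\sum_lz_l^{2d}$. All derivatives of $h_j$ are bounded, and
$$\eta_R=R^{-d}\sum_jh_j(\cdot/R)\,z_j^d .$$
Thus (9) implies
$$\|\eta_R\lambda\|_\Sigma\le CR^{-d}\|\lambda\|_{-(s+d)}.\tag{10}$$
The vector $(1-\eta_R)\lambda$ is supported on $\mathbb B_t(R)\cup\{t\}$ and has $t$-th entry $v_t^{-1/2}$. By (1) and (7),
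$$\frac{v_t(\mathbb B_t(R))}{v_t}\le\|(1-\eta_R)\lambda\|_\Sigma^2=1+\|\eta_R\lambda\|_\Sigma^2 .\tag{11}$$

By (10), a sufficiently large constant $R_0$ gives $\|\eta_{R_0}\lambda\|_{-(s+d)}\le\frac12\|\lambda\|_{-(s+d)}$. Fix a smooth cutoff $\psi$, independent of $t$, that has compact support and equals one within distance $R_0$ of $Q$. For $x_t\in Q$,
$$\|\lambda\|_{-(s+d)}\le2\|(1-\eta_{R_0})\psi\lambda\|_{-(s+d)}\le C\|\psi\lambda\|_{-(s+d)}.\tag{12}$$

*Step 3: summing over time.* For $u\in H^s$, let $u_X$ be its vector of values at the inputs. Duality gives $|b^Tu_X|\le C\|b\|_\Sigma\|u\|_{H^s}$ for all $b$, and therefore
$$u_X^*\Sigma^{-1}u_X\le C\|u\|_{H^s}^2 .\tag{13}$$
By (7), the vectors $\lambda_t$ form a $\Sigma$-orthonormal basis, so $\sum_t\lambda_t\lambda_t^T=\Sigma^{-1}$. Apply (13) to $u(x)=\psi(x)e^{\mathrm i\xi^Tx}$, whose norm is at most $C\langle\xi\rangle^s$. This gives $\sum_t|\widehat{\psi\lambda_t}(\xi)|^2\le C\langle\xi\rangle^{2s}$, and hence
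$$\sum_t\|\psi\lambda_t\|_{-(s+d)}^2\le C\int\langle\xi\rangle^{-2d}\,\mathrm d\xi\le C .$$
Together with (10)–(12), this proves the lemma. ∎

**Proof of Theorem 3.1.** We bound the contribution of each node to $2N\mathcal R$.

*Nodes of side $\ell>1$.* The Matérn density satisfies (6), and $S_t\supseteq\mathbb B_t(\ell)$ for $t\in\mathbb T_Q$. Dividing $Q$ into $\ell^d$ unit cubes, Lemma B.3 bounds its contribution by $C\ell^{-d}\le C$. At the top level $\ell=2^J$, the lemma also bounds each individual time step by $C2^{-2dJ}\le C/m$.

*Nodes of side $\ell\le1$.* Rescale the inputs so that $Q$ becomes a unit cube centered at the origin. Multiply the targets by a constant so that the spectral density becomes $(\ell^2+\|\xi\|^2)^{-s}$. This changes the noise level but no variance ratio.

Fix a smooth radial function $0\le\phi\le1$ that equals one for $\|\xi\|\le1/2$ and vanishes for $\|\xi\|\ge1$. Split the density into
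$$p=(\ell^2+\|\xi\|^2+\phi)^{-s},\qquad p^{\rm c}=(\ell^2+\|\xi\|^2)^{-s}-p .$$
The fine density $p$ satisfies (6) uniformly in $\ell$. With $S_t'=[t-1]$, the last sum in (5) is therefore at most $C$, by Lemma B.3 with $R=1$.

The coarse density is supported in the unit ball, and $0\le p^{\rm c}\le\min\{\ell^{-2s},\|\xi\|^{-2s}\}$. Let $w$ be the remainder of the coarse process after subtracting its Taylor polynomial of degree $\lfloor\nu\rfloor$ at the origin. Then $r\le C$.

Let $\psi$ be a smooth cutoff equal to one on $3Q$. For $\|\xi\|\le1$, the function $\psi(x)e^{\mathrm i\xi^Tx}$ has $H^s$ norm at most $C$. If the exponential is replaced by its Taylor remainder, the norm is at most $C\|\xi\|^{\lfloor\nu\rfloor+1}$. The spectral representation and (13), applied to $\Sigma^{\rm f}_{\mathbb W}$, give
$$T(g)\le C\ell^{-2s},\qquad T(w)\le C\int_{\|\xi\|\le1}\|\xi\|^{2\lfloor\nu\rfloor+2-2\nu-d}\,\mathrm d\xi\le C .$$
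By Lemma B.2, the node contributes at most $C(1+\log(1/\ell))\le CJ$.

*Summation.* There are $2J$ levels below the top, and at most $CN/m$ nodes occur on each. Times of type (a) and top-level times contribute at most $C/m$ each. Hence $\mathcal R\le CJ^2/m\le CL^2/m$.

For nearest neighbors with $\delta$-separated inputs, choose instead the smallest $J\ge1$ with $2^J\ge m$ and $2\sqrt d\,2^{-J}<\delta$. Then type (a) does not occur, and no other part of the argument depends on $\sigma_n$. ∎

### B.3. Gaussian Scale Mixtures

For general kernels, we first compare with experts of bounded size and then let that size grow geometrically.

**Lemma B.4.** *Let $b=\ell/(2L^{3/2})$, and let $k^{\rm f}$ be the part of the mixture in Assumption 2.1 with $a\le b$. Let $W\subseteq S\subseteq[t-1]$ with $|S|<3m$, and suppose that $\|x_i-x_t\|\ge\ell$ for all $i\in S\setminus W$. Then*
$$v_t^{\rm f}(W)\le(1+1/m)\,v_t^{\rm f}(S).$$

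*Proof.* Let $M=\Sigma^{\rm f}_{S\cup\{t\}}$, which has size $n\le3m$. For $\theta\in\mathbb R^d$ with $\|\theta\|=1/(b\sqrt L)$, let $E=\operatorname{diag}(e^{\theta^Tx_i})$. If $Z\sim\mathcal N(0,I_d)$, then
$$\cosh(\theta^Tx)\,e^{-\|x\|^2/(2a^2)}=e^{a^2\|\theta\|^2/2}\,\mathbb E\big[\cos(a\theta^TZ)\,e^{\mathrm iZ^Tx/a}\big].$$
Thus, for every real vector $u$,
$$u^TEME^{-1}u=\sigma_n^2\|u\|^2+\int_{a\le b}e^{a^2\|\theta\|^2/2}\,\mathbb E\Big[\cos(a\theta^TZ)\Big|\sum_ju_je^{\mathrm iZ^Tx_j/a}\Big|^2\Big]\varpi(\mathrm da).$$
The cosine is negative with probability at most $e^{-\pi^2L/8}\le e^{-L}$. The squared sum is at most $n\|u\|^2$, and the exponential factor is at most $4/3$ because $L>2$. By (4), the integral is at least $-\sigma_n^2\|u\|^2/2$.

Hence $\|EM^{-1}E^{-1}\|\le2/\sigma_n^2$. Choosing $\theta$ in the direction of $x_t-x_i$ gives
$$|(M^{-1})_{ti}|\le2\sigma_n^{-2}e^{-2L}\qquad(i\in S\setminus W).$$

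Let $v=v_t^{\rm f}(S)$. In the fine model, the optimal prediction error is $v\sum_i(M^{-1})_{ti}y_i$. Dropping the terms in $S\setminus W$ gives the error of a predictor based on $W$. The dropped terms are uncorrelated with the optimal error, so
$$\frac{v_t^{\rm f}(W)}{v}\le1+4n\,v\,\|M\|\,\sigma_n^{-4}e^{-4L}.$$
Since $v\le1+\sigma_n^2$ and $\|M\|\le n(1+\sigma_n^2)$, the last term is at most $36m^2(1+\sigma_n^{-2})^2e^{-4L}\le1/m$. ∎

**Proof of Theorem 3.2.** We first show that, for either rule and any sets $S_t'\subseteq[t-1]$ with $|S_t'|\le2m$,
$$\sum_{t=1}^N\log\frac{v_t(S_t)}{v_t(S_t')}\le C\,\frac{NL^{2d+2}}m .\tag{14}$$
Times of type (a) contribute at most $CN/m$ in total. For a node of side $\ell$, split the mixture at $b=\ell/(2L^{3/2})$. By Lemma B.4, each term of the last sum in (5) is at most $1/m$, which gives at most $N/m$ over all nodes. It remains to bound the coarse terms.

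*Top level.* By Markov's inequality and (4), the coarse variance is at most $Cb^{-\gamma}\le Ce^{-2L}\le C\sigma_n^2/m^2$. Taking $r=0$ and $w=g$ gives $T(w)\le C/m$. At most $N$ top-level nodes occur.

*Other levels.* The coarse spectral measure is a mixture, of mass at most one, of the laws of $Z/a$ with $a>b$. By Gaussian concentration, its mass outside the ball of radius $\Omega=(\sqrt d+\sqrt{2L})/b$ is at most $e^{-L}$.

Every point of $3Q$ lies within distance $\rho=2\sqrt d\,\ell$ of the center of $Q$, and $\Omega\rho\le CL^2$. Put $q=\lceil e^2\Omega\rho+L\rceil$. Consider the part of the coarse process with frequencies of norm at most $\Omega$, and take its Taylor polynomial of degree $q-1$ at the center. Subtracting this polynomial from the coarse process leaves a remainder $w$ with pointwise variance at most
$$\big((\Omega\rho)^q/q!\big)^2+e^{-L}\le2e^{-L}.$$
Since $\Sigma^{\rm f}\succeq\sigma_n^2I$ and $|\mathbb W|\le m$, we obtain
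$$T(w)\le1,\qquad T(g)\le m/\sigma_n^2,\qquad r\le q^d\le CL^{2d}.$$
The coarse terms in (5) are thus at most $CL^{2d+1}$ per node. By Lemma B.1, at most $CLN/m$ such nodes occur. This proves (14).

Finally, let $S_t^0=S_t$, and let $S_t^j$ for $j\ge1$ consist of the $2^jm$ nearest earlier inputs. Once $2^jm\ge N$, we have $S_t^j=[t-1]$. Apply (14) to the pair $(S^j_t,S^{j+1}_t)$ with $2^jm$ in place of $m$. Telescoping gives
$$2N\mathcal R\le\frac{CN}m\sum_{j\ge0}2^{-j}(L+j)^{2d+2}\le C\,\frac{NL^{2d+2}}m .\qquad∎$$

### B.4. Event-Triggered Learning

**Proof of Theorem 4.1.** If $\sigma^2_{[t-1]}(x_t)<(1-\varepsilon)\underline\sigma^2$, then
$$\log\frac{v_t(S_t)}{v_t}\ge\log\frac{\underline\sigma^2+\sigma_n^2}{(1-\varepsilon)\underline\sigma^2+\sigma_n^2}\ge\frac{\varepsilon\underline\sigma^2}{\underline\sigma^2+\sigma_n^2}.$$
The log-ratios are nonnegative and sum to at most $2N\bar{\mathcal R}$, so there are at most $\kappa N$ such times. Deleting them cannot decrease the exact variances at the remaining times. The remaining subsequence is therefore admissible in the definition of $N_{\rm ex}((1-\varepsilon)\underline\sigma^2)$. ∎

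### B.5. Lower Bounds

We use that a Matérn process restricted to a line has spectral density proportional to $(1+\omega^2)^{-\nu-1/2}$. The standard unit vectors are denoted by $e_1,e_2$.

**Proof of Theorem 5.1.** (i) After $j$ observations at one point, the predictive variance there is $\sigma_n^2(1+1/(j+\sigma_n^2))$. An expert has $j\le m$, whereas $v_t\to\sigma_n^2$.

(ii) Fix $\nu'\in(1,\min\{\nu,2\})$ and let $n=\lfloor\log(1/\sigma_n)/\log9\rfloor$. The hypotheses give $cL\le n\le m$. Take $m$ inputs at the origin, followed by $x_{m+j}=3^{-j}e_1$ for $j=1,\dots,n$.

Let $t=m+j$ and $h=3^{-j}$. The $m$ nearest earlier inputs are those at the origin, so
$$v_t(S_t)\ge1-k(he_1,0)^2\ge ch^2 .$$
For $j\ge2$, consider the predictor $\frac23y_1+\frac13y_{t-1}$. We have
$$\big|e^{\mathrm i\omega h}-\tfrac23-\tfrac13e^{3\mathrm i\omega h}\big|\le C|\omega h|^{\nu'},\qquad\sigma_n\le h^2 .$$
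Integrating against the spectral density gives $v_t\le Ch^{2\nu'}$. For sufficiently large $m$, it follows that
$$2N\mathcal R\ge\sum_{j=2}^n\big(2(\nu'-1)j\log3-C\big)\ge cn^2 .$$
Since $N\le2m$, the claim follows.

(iii) The periodized Matérn density is bounded above and below. Hence the eigenvalues of $\Sigma$, and of its block diagonal part $\Sigma_0$, lie in $[c,C]$. The eigenvalues $\alpha_j$ of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ are bounded and sum to $N$. Thus
$$2N\mathcal R=\log\frac{\det\Sigma_0}{\det\Sigma}=\sum_j(\alpha_j-1-\log\alpha_j)\ge c\sum_j(\alpha_j-1)^2\ge c\|\Sigma-\Sigma_0\|_F^2 .$$
The last expression is at least a constant times the number of lattice edges joining different blocks. By the edge isoperimetric inequality in $\mathbb Z^d$, a block $B$ has at least $2d|B|^{1-1/d}\ge2d|B|m^{-1/d}$ boundary edges. Exactly $2dN/n$ edges leave the whole grid. Hence at least $dN(m^{-1/d}-1/n)\ge dNm^{-1/d}/2$ edges join different blocks. ∎

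**Proof of Theorem 5.2.** Fix an integer $q\ge\nu+1/2$ and put $n=N-2-q$. We may assume $n\ge N/2$, since bounded $N$ is covered by decreasing $c$. For small $h>0$, take
$$x_i=ih\,e_1+(-1)^im^{-1/2}h^\nu e_2\quad(i\le N-2),\qquad x_{N-1}=0,\qquad x_N=he_2 .$$
We work with $\sigma_n=0$. The inputs are distinct, so the conclusion extends to small $\sigma_n>0$ by continuity.

*Exact GP.* Define coefficients $b_i$ by $\sum_ib_i\zeta^i=(1-\zeta)^q\sum_{j=1}^n(-\zeta)^j$. Then $\sum_i(-1)^ib_i=2^qn$. The $2\pi$-periodization of $|1-e^{\mathrm i\omega}|^{2q}|\omega|^{-2\nu-1}$ is bounded. A change of variables and Parseval's identity therefore give
$$\operatorname{Var}\Big(\sum_ib_if(ihe_1)\Big)\le Cnh^{2\nu}.$$
Since $\nu>1$, the process is continuously differentiable in mean square. As $h\to0$ with $N$ fixed,
$$\sum_ib_if(x_i)=\sum_ib_if(ihe_1)+2^qn\,m^{-1/2}h^\nu\big(\partial_2f(0)+o(1)\big)$$
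in mean square. For small $h$, the data thus estimate $\partial_2f(0)$ with mean squared error at most $Cm/N$. From $f(x_N)=f(0)+h(\partial_2f(0)+o(1))$, we get $v_N\le Ch^2m/N$.

*Experts.* Let $\psi$ be smooth, equal to one near the origin, and supported in the open ball of radius $1/2$. With $z_2$ the second coordinate function, define
$$u=z_2\psi-m^{-1/2}h^\nu\sum_{i\in S,\ i\le N-2}(-1)^i\,\psi\Big(\frac{\cdot-x_i}{h}\Big).$$
For small $h$, this function vanishes at the inputs in $S$ and satisfies $u(x_N)=h$.

The summands have disjoint supports. Their sum therefore has squared $H^j$ norm at most $Cmh^{d-2j}$ for $j\in\{\lfloor s\rfloor,\lceil s\rceil\}$, and by interpolation also for $j=s$. Hence $\|u\|_{H^s}\le C$. Applying (13) on $S\cup\{N\}$ gives $h^2/v_N(S)\le C$, which proves the first claim.

For $\nu<1$, let $\rho$ be the minimum of $1$ and the distance to the nearest earlier input. Predicting with that target, or with zero if $\rho=1$, gives $v_t(S_t)\le C(\rho^{2\nu}+\sigma_n^2)$. If $\rho>0$, applying (13) on $[t]$ to $\psi((\cdot-x_t)/\rho)$ gives $v_t\ge c\rho^{2\nu}$. Together with $v_t\ge\sigma_n^2$, this proves the second claim. ∎
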